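# Which Sequential Decision Problems Admit Horizon-Free Policy Search?

Claude

*Autonomous unpublished manuscript*

## Abstract

In optimal stopping, multiple exercise, replacement and revenue management, an agent moves on a known directed graph while a process it cannot influence sets the rewards. We study how many recorded trajectories are needed to compete with a policy class when this process is unknown and arbitrarily correlated. We assume finitely many observations, and nonnegative rewards that are seen before each move and total at most one. We classify all finite graphs. If every state reachable from a cycle lies on a cycle, then $\tilde O(D/\epsilon^2)$ trajectories suffice, where $D$ is the VC-dimension of the states that the policies occupy. This bound does not involve the horizon, is polylogarithmic in the number of states, and is tight up to logarithms for every class, in the worst case over rewards. On every other graph, some class with $D=1$ needs a number of trajectories logarithmic in the horizon. Our learner turns any policy in the class, however overfit, into a randomized policy whose true value is nearly at least the original's training value. It is not computationally efficient.

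## 1 Introduction

When decisions do not affect observations, one recorded trajectory reveals what every policy would have earned. Goel, Dann and Brunskill [2017] built a policy search method for optimal stopping on this fact. For a class of VC-dimension $d$ and horizon $H$, it needs on the order of $d\log H/\epsilon^2$ trajectories. The factor $\log H$ is the logarithm of the size of the trajectory tree of Kearns et al. [1999]. The same replay applies to an agent with many exercise rights, several resources or a replaceable machine [Sinclair et al., 2023]. For which of these problems does a long horizon really make learning harder?

Horizon-free bounds are known for tabular Markov decision processes [Jiang and Agarwal, 2018; Zhang et al., 2022; Zhou et al., 2026], for selling one item to independent buyers [Jin et al., 2024], and for particular inventory policies [Xie et al., 2024]. These results use a Markov property, independence, or the form of the policy. Bounds for general classes through spanning capacity [Jia et al., 2023] contain the logarithm of the class size, which is already $\log H$ for fixed stopping times.

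We answer the question for every problem whose controlled state moves on a fixed finite graph. Call a graph *patient* if every state reachable from a cycle lies on a cycle. Any graph in which the agent can always wait is patient. On a patient graph with $m$ states, $n$ trajectories give error

$$O\Big(\log^3(nm)\sqrt{(D+\log(1/\delta))/n}\Big)$$

with probability $1-\delta$, however many moves the policies make (Theorem 1). For every class, some rewards make this optimal up to the logarithms. On a graph that is not patient, no learner avoids $\log H$ in the worst case (Theorem 2). Training values do not converge uniformly at our rate. We show instead that an inflated training value can be collected by a different policy.

## 2 Problem Formulation

Let $G$ be a directed graph on $m\ge2$ states, with loops allowed. Every state has an outgoing edge and is reachable from the initial state $s_0$. A trajectory $\omega=(o_1,\dots,o_H)$ is drawn from an arbitrary unknown distribution $\mathrm P$. Observations lie in a finite set, whose size enters no bound.

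At step $t$ the agent sees $o_t$, takes an edge $e=(s_{t-1},s_t)$, and earns $r_t(e)\ge0$, a known function of $o_1,\dots,o_t$. On every trajectory, every walk from $s_0$ earns at most 1. We set $r_t(e)=0$ if no walk from $s_0$ can use $e$ at step $t$. Then a walk starting at any state and time earns at most 1.

For a policy $\pi$, write $\pi_t(\omega)$ for its state at time $t$ and $R(\pi,\omega)$ for its return, averaged over any internal randomness. Its value is $V_\pi=\mathrm E\,R(\pi,\omega)$. The learner receives $n$ independent trajectories. We write $\hat{\mathrm E}$ for their average and $\hat V_\pi=\hat{\mathrm E}R(\pi,\omega)$.

Let $\Pi$ be a class of deterministic policies. We let all of them take a best-paying edge at step $H$, with a common tie-breaking rule, which can only help them. The *occupancy dimension* $D$ of $\Pi$ is the VC-dimension of the sets

$$\{(\omega,t,s): t<H,\ \pi_t(\omega)=s\},\qquad \pi\in\Pi .$$

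We assume $D\ge1$. Since $\omega$ and $\pi_{H-1}$ determine $\pi_H$, Sauer's lemma shows that on any $N$ pairs $(\omega,t)$, the number of patterns of states produced by $\Pi$ is at most

$$(Nm+1)^D. \tag{1}$$

The goal is to output a policy, not necessarily in $\Pi$, whose value is at least $\max_{\pi\in\Pi}V_\pi-\epsilon$ with probability $1-\delta$.

## 3 Horizon-Free Policy Search

In this section $G$ is patient. A policy can overfit through the exact timing of its irreversible moves, so we learn only windows that contain these moves. The windows end early enough that any opportunity seen inside one comes again. The agent can then watch a window, note its best reward, and wait for that reward to recur, much as in the secretary problem.

With many moves there are two obstacles. An opportunity may consist of several moves and be recognizable only after it is over. Postponing one opportunity may also forfeit the next. We handle the first by randomizing over many recurrences, and the second by nesting the windows.

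**Ranks and lanes.** Number the strongly connected components of $G$ in topological order, and let the *rank* $\rho(s)\in\{1,\dots,m\}$ be the number of the component of $s$. An edge is *internal* if it preserves rank and *crossing* otherwise. Let $\mu_t$ be the sum of $r_t(e)$ over all internal edges. Let $R^{\rm in}(\pi,\omega)$ be the part of the return earned on internal edges.

A state is *recurrent* if it lies on a cycle. Fix a simple cycle through each recurrent state. A *lane* is a periodic walk $(\lambda_t)_{t\in\mathbb Z}$ around one of these cycles, so there are at most $m^2$ lanes. Let $\lambda(t,s)$ be the lane on the cycle of $s$ that is at $s$ at time $t$. Following a lane is how the agent waits.

**Committees.** A *committee* is a list of $4M$ policies from $\Pi$. Its envelopes $\mathrm{lo}_t(\omega)$ and $\mathrm{hi}_t(\omega)$ are the $M$-th smallest and $M$-th largest ranks of its members at time $t$. Both are nondecreasing in $t$ and known at time $t$. Given a set $T(\omega)$ of *test times*, the committee is *faithful* to $\pi$ on $\omega$ if

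$$\mathrm{lo}_t\le\rho(\pi_t)\le\mathrm{hi}_t\ \text{ for all }t,\qquad \mathrm{lo}_t=\mathrm{hi}_t\ \text{ for all }t\in T(\omega).$$

Test times may depend on the whole trajectory.

**Windows.** We build committees $Q_1,Q_2,\dots$ with tests $T_1,T_2,\dots$. A time is *settled at level $\ell$* if the largest lower envelope of $Q_1,\dots,Q_\ell$ equals their smallest upper envelope. A *level-$\ell$ window* is an interval $[a,b]$ between consecutive settled times at which this common value differs. There are fewer than $m$ windows at each level. A window is *short* if $b=a+1$ and *long* otherwise.

**Tests.** Put $\eta=1/(nm)$, $L=(16nm^6)^2$ and $L'=(4m^2+1)L$. The set $T_1$ contains the times up to $m$, the time $H$, and both ends of every step at which $\lfloor\eta^{-1}\sum_{u\le t}\mu_u\rfloor$ changes.

A *type* is a triple $(\lambda,\lambda',y)$ of two lanes and a multiple $y\in[0,1]$ of $\eta$. It *occurs on* $[c,d]$ if some walk from $\lambda_c$ at time $c$ to $\lambda'_d$ at time $d$ earns at least $y$ on crossing edges. For each level-$\ell$ window and each type, let $d_0$ be the end of the window. Let $d_i$ be the largest $d<d_{i-1}$ such that the type occurs on $[d,d_{i-1}]$, as long as one exists. The set $T_{\ell+1}$ consists of all these $d_i$ and $d_i+1$ with $1\le i\le L'$. It depends only on $\omega$ and $Q_1,\dots,Q_\ell$.

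**Scores.** Call $\omega$ *$\ell$-faithful* if each of $Q_1,\dots,Q_\ell$ is faithful to $\pi$ on $\omega$ for its own tests. For a window $w=[a,b]$, let $v(w)$ be the largest crossing reward of a walk on $w$ from $\pi_a$ to $\pi_b$. The *children* of a level-$\ell$ window are the level-$(\ell+1)$ windows inside it. Summing over level-$\ell$ windows, define

$$Y_\ell=R^{\rm in}(\pi,\omega)+\sum_w v(w),$$

$$Z_\ell=R^{\rm in}(\pi,\omega)+\sum_{w\text{ short}}v(w)+\sum_{w\text{ long}}\ \max_{w'\text{ a long child of }w}v(w').$$

An empty maximum is 0. We set $Y_\ell=0$ if $\omega$ is not $\ell$-faithful, and $Z_\ell=0$ if it is not $(\ell+1)$-faithful. The score $Y_\ell$ is optimistic, while $Z_\ell$ can be collected.

Let $\kappa=1+\log_2m$ and $B=C_1(D\log^3(nm)+\log(1/\delta))$, with $C_1$ a large absolute constant. Let $K_0$ be the least power of two that is at least $\sqrt{\kappa n/B}$.

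> **Algorithm 1: Search and Repair**
>
> 1. Choose $\pi\in\Pi$ from the data by any search method.
> 2. For $\ell=1,\dots,K_0$, find a committee $Q_\ell$ faithful to $\pi$ for $T_\ell$ on all $n$ trajectories (Lemma 2).
> 3. Let $K$ be the first of $2,4,\dots,K_0$ with $\hat{\mathrm E}Y_K\ge\hat V_\pi+2\kappa/K$, or $K_0$ if there is none.
> 4. Choose $\ell\in[K/2,K)$ to maximize $\hat{\mathrm E}Z_\ell$.
> 5. Output a randomized policy $\tilde\pi$ with $R(\tilde\pi,\omega)\ge Z_\ell(\omega)-3/n$ for every $\omega$ (Lemma 4).

## 4 Theoretical Analysis

All implied constants are absolute. Up to the end of Theorem 1, $G$ is patient. We also assume $n\ge32$ and $16\kappa B\le n$, since otherwise any output satisfies that theorem. In particular, $D\le n$, $K_0\ge4$ and $K_0B\le n/2$. We use two standard results.

**(A)** [Vapnik and Chervonenkis, 1971] Suppose a family of sets has at most $(aN)^d$ traces on any $N$ points, where $a\ge2$. For any distribution and $\gamma\in(0,1)$, there is a list of $O(d\gamma^{-2}\log(ad/\gamma))$ points of its support on which every set has frequency within $\gamma$ of its probability.

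**(B)** [Maurer and Pontil, 2009, Theorem 6] Let $n\ge16$. Suppose a class of $[0,1]$-valued functions has a sup-norm $1/n$-cover of size $\mathcal N$ on any $2n$ points, and put $A=\log(10\mathcal N/\delta)$. With probability $1-\delta$, every $f$ in the class satisfies $\mathrm Ef-\hat{\mathrm E}f=O\big(\sqrt{\widehat{\mathrm{Var}}(f)A/n}+A/n\big)$, as a one-sided upper bound.

Write $\lambda\preceq\lambda'$ if, for some $a\le b$, a walk leads from $\lambda_a$ at time $a$ to $\lambda'_b$ at time $b$.

**Lemma 1.**

1. *$\sum_t\mu_t\le m^3$.*
2. *A walk from $s_0$ is at a recurrent state by time $m$, and successors of recurrent states are recurrent.*
3. *If $\lambda\preceq\lambda'$ and $d-c\ge2m^2$, a walk leads from $\lambda_c$ at time $c$ to $\lambda'_d$ at time $d$.*

*Proof.* (1) An internal edge $e$ lies on a cycle of length $p\le m$. Between them, the $p$ phases of that cycle use $e$ at every step. Each earns at most 1, so $\sum_tr_t(e)\le m$. There are at most $m^2$ edges.

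(2) A walk of $m$ steps contains a cycle, and $G$ is patient.

(3) Let $p,p'\le m$ be the periods of the lanes. From a connecting walk, repeatedly delete the part between two visits to one state at times congruent modulo $p'$. The result still ends on $\lambda'$ and has length less than $m^2$. Shift it by a multiple of $pp'$ so that it starts in $[c,c+m^2)$, and extend it along the two lanes. ∎

By part 1 and the definitions, every test set has size $(nm)^{O(1)}$.

We next show that committees have short descriptions. The argument adapts the minimax construction of sample compression schemes by Moran and Yehudayoff [2016]. Sparsifying a maximal lottery [Fishburn, 1984] to get a short dominating list is an idea from voting theory; see Charikar et al. [2025]. Small sets of validating policies also appear, for imitation learning, in Goel, Pei and Wang [2026].

**Lemma 2.** *Fix tests $T(\cdot)$ of size $(nm)^{O(1)}$. There is a fixed set of at most $e^B$ codes, each consisting of at most $B$ sample indices and a bit string, and a decoder that reads only the bits and the indexed trajectories, with the following property. For every sample and every $\pi\in\Pi$, some code decodes to a committee faithful to $\pi$ on all $n$ trajectories.*

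*Proof.* Let $\tau_j(\sigma,\omega)$ be the first time at which policy $\sigma$ has rank at least $j$, or $H+1$ if there is none. A *voter* is a triple $(\omega,j,\pm)$ with $\omega$ in the sample and $1\le j\le m$. It *accepts $\sigma$ against $\pi$* if $\pm\tau_j(\sigma,\omega)\le\pm\tau_j(\pi,\omega)$. Say that $\sigma$ *agrees* with $\pi$ on $\omega$ if their states coincide on $T(\omega)$. Put $\gamma=1/20$.

Take any distributions $\nu$ on voters and $\nu'$ on sample trajectories. We first encode one policy $\sigma$ that agrees with $\pi$ with $\nu'$-probability at least $1-\gamma$, and is accepted with $\nu$-probability at least $1/2-2\gamma$.

With $\pi$ fixed, a voter's decision depends on the state of $\sigma$ at one time. So (1) and (A) give lists of $n_0=O(D\log(nm))$ voters and $n_0$ trajectories that approximate the acceptance and agreement probabilities of every $\sigma\in\Pi$ within $\gamma$. We encode both lists. We also encode the pattern of $\pi$ on the tests of the listed trajectories, which takes $O(D\log(nm))$ bits by (1). Let $\Pi'$ be the set of policies with this pattern. All of them meet the agreement requirement.

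If two policies are drawn independently from one distribution, each voter accepts the first against the second with probability at least $1/2$. By the minimax theorem, there is a distribution $q$ on $\Pi'$ such that, against any member of $\Pi'$, a random listed voter accepts $\sigma\sim q$ with probability at least $1/2$.

By the Dvoretzky–Kiefer–Wolfowitz inequality, $O(\gamma^{-2})$ draws from $q$ approximate the distribution function of each $\pm\tau_j(\sigma,\omega)$ with expected uniform error at most $\gamma$. Hence some list of $O(1)$ policies has uniform error at most $\gamma$ on average over the listed voters. The decoder can find the first such list without knowing $\pi$. One of its members is accepted against $\pi$ by at least a fraction $1/2-\gamma$ of the listed voters, and $O(1)$ bits name it. This is $\sigma$. Counting indices, its code has $O(D\log^2(nm))$ bits.

Now let one player choose a policy with such a code, and let the other choose a trajectory or a voter. The payoff is $\mathbf 1\{\text{agreement}\}-1$ or $\mathbf 1\{\text{acceptance}\}-1/2$, respectively. We have shown that the value of this game is at least $-2\gamma$. So some mixture of encodable policies agrees on each trajectory with probability at least $0.9$, and is accepted by each voter with probability at least $0.4$.

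By Hoeffding's inequality and a union bound, there are $4M=O(\log(nm))$ draws from this mixture such that more than $3M$ agree on each trajectory and at least $M$ are accepted by each voter. These form the committee. Its code has $O(D\log^3(nm))$ bits.

Agreement gives $\mathrm{lo}_t=\mathrm{hi}_t$ at test times. Suppose $\rho(\pi_t)=j$. The members accepted by $(\omega,j,+)$ have rank at least $j$ at time $t$, so $\mathrm{hi}_t\ge j$. If $j<m$, those accepted by $(\omega,j+1,-)$ have rank at most $j$, so $\mathrm{lo}_t\le j$. If $j=m$, this last inequality is automatic. ∎

On an $\ell$-faithful trajectory, the following facts hold.

- The times in $T_1,\dots,T_\ell$ are settled, including $0$ and $H$.
- A settled time stays settled at later faithful levels, and the common value there is $\rho(\pi_t)$. So windows are nested, and they contain all crossing moves of $\pi$.
- By monotonicity, every time between two settled times of equal rank is settled. So the unsettled times are exactly the interior times of long windows.
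- By the choice of $T_1$, a long window starts at time $m$ or later, and its steps have total $\mu$-mass at most $\eta$.

The next lemma shows that keeping one child per window loses little at most levels. It uses the heavy-light counting of Sleator and Tarjan [1983].

**Lemma 3.** *On a $K$-faithful trajectory,*

$$R^{\rm in}(\pi,\omega)+1\ge Y_1\ge\dots\ge Y_K\ge R(\pi,\omega).$$

*Moreover, $Y_\ell\ge Z_\ell\ge R^{\rm in}(\pi,\omega)$ for $\ell<K$, and $\sum_{\ell<K}(Y_K-Z_\ell)_+\le\kappa$.*

*Proof.* Best walks on non-overlapping windows can be joined along the walk of $\pi$. So $v(w)$ is at least the total value of the descendants of $w$ at any one level, and the total at each level is at most 1. This gives all claims but the last.

The *height* of a window is the difference between its end ranks. A child is *heavy* if it has more than half the height of its parent, so each parent has at most one heavy child. Say that a level-$K$ window is *kept* at level $\ell$ if its level-$\ell$ ancestor is short, or its level-$(\ell+1)$ ancestor is long and heavy. Then $Y_K-Z_\ell$ is at most the total value of the windows not kept at level $\ell$.

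Along a chain of ancestors, at most $\log_2m$ children fail to be heavy, and at most one is a short child of a long parent. So each window fails to be kept at no more than $\kappa$ levels. The values sum to at most 1. ∎

To collect $Z_\ell$, we describe an agent that occasionally uses hindsight, and then show that it does not need to. The second step uses the dual martingale of Rogers [2002] and Brown et al. [2010].

**Lemma 4.** *For any $\pi$ and committees $Q_1,\dots,Q_{\ell+1}$ with $\ell\ge1$, some randomized policy $\tilde\pi$ satisfies $R(\tilde\pi,\omega)\ge Z_\ell(\omega)-3/n$ for every $\omega$.*

*Proof.* Only $(\ell+1)$-faithful trajectories matter, since $Z_\ell=0$ on the others. Here "settled" refers to level $\ell+1$, children are its windows, and parents are level-$\ell$ windows.

*Step 1: a sequence of states chosen online.* Let $\alpha_t=\pi_t$ at settled times. In the interior of a long child $[a,b]$, let $\alpha_t=\lambda(a,\pi_a)_t$. Thus $\alpha_t$ is known at time $t$, and $\alpha$ moves along edges except possibly when a long child closes. The *target* of a long child is its value rounded down to a multiple of $\eta$.

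We define a random sequence $g$, which starts by following $\alpha$. If a long child closes while $g$ is following, $g$ stays on its current lane $\lambda$ and starts a *phase* with that child's target.

Consider a phase with start time $c_0$ and target $y$. Let $c_i$ be the first $d>c_{i-1}$ such that some walk on $[c_{i-1},d]$ from $\lambda_{c_{i-1}}$ to $\alpha_d$ has crossing reward at least $y$. Draw a fresh $U$ uniformly from $\{1,\dots,L\}$.

- If a long child with a larger target closes no later than $c_U$, a new phase starts at that moment, with the larger target and the same lane.
- Otherwise $g$ stays on $\lambda$ before time $c_U$, jumps to $\alpha_{c_U}$ at that time, and follows $\alpha$ from the next step on.

There are fewer than $m$ phases. Given the draws, $g_t$ depends only on $o_1,\dots,o_t$.

For each jump, replace $g$ on $[c_{U-1},c_U]$ by a walk witnessing the definition of $c_U$. We call this interval a *transfer*. The result is a walk $p$ in $G$, chosen with hindsight.

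*Step 2: the return of $p$.* Consider a phase started by a long child $[a,b]$ with target $y$. Put $\lambda^-=\lambda(a,\pi_a)$ and $\lambda^+=\lambda(b,\pi_b)$. Let $d_0,d_1,\dots$ be the test sequence for its parent and the type $(\lambda^-,\lambda^+,y)$.

Suppose $i\le L'$ and $d_{i-1}\ge b$. The type occurs on $[a,d_{i-1}]$, by extending the child's best walk along $\lambda^+$. So $d_i$ exists and $d_i\ge a$. Both $d_i$ and $d_i+1$ are settled, while $a+1,\dots,b-1$ are not. Hence $d_i\ge b$. By induction, the type has $L'$ consecutive occurrences inside $[b,d_0]$, each at least one step long.

Split them into $L$ groups of $4m^2+1$. Within a group ending at time $d$, a walk can travel from $\lambda$ to $\lambda^-$, use the middle occurrence, and travel from $\lambda^+$ to $\alpha_d$. Lemma 1(3) allows both journeys: $\alpha_d$ lies on $\lambda(t,\pi_t)$ for some $t\ge b$, and the walk of $\pi$ shows that $\lambda\preceq\lambda^-$ and $\lambda^+\preceq\lambda(t,\pi_t)$. By induction, $c_i$ is at most the end of the $i$-th group. Thus $c_L\le d_0$.

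So $g$ is following again by the end of each parent, and $p$ coincides with $\pi$ outside long parents. Inside a long parent with a long child, some transfer earns at least the largest target among its long children. Rounding loses at most $m\eta$ in total, and so does the internal reward inside long parents. Therefore $p$ earns at least $Z_\ell-2/n$.

We may also assume that each transfer of $p$ is covered by at most $3m^3$ time intervals, on each of which $p$ agrees with a lane. Indeed, a transfer has at most $m$ stays within components. By Lemma 1(3), a stay longer than $2m^2$ steps can be replaced by one that follows a lane until its last $2m^2$ steps. This preserves the crossing reward. Each remaining single time lies on a lane, by Lemma 1(2).

*Step 3: removing hindsight.* Fix any distribution on the faithful trajectories. Let $F_t(s)$ be the optimal expected future reward from state $s$ at time $t$, given $o_1,\dots,o_t$. Put

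$$F_t^+(s)=\max_{s'}\,[r_{t+1}(s,s')+F_{t+1}(s')],\qquad \Delta_t(s)=F_t^+(s)-F_t(s),$$

where $s'$ ranges over successors of $s$. Both $F$ and $F^+$ lie in $[0,1]$, and $\Delta_t(s)$ has mean zero given $o_1,\dots,o_t$. By telescoping, the return of $p$ is at most $F_0(s_0)+\sum_{t<H}\Delta_t(p_t)$. Since $g$ is chosen online, $\mathrm E\sum_t\Delta_t(g_t)=0$.

For a lane $\lambda$, consider the martingale $X^\lambda_t=\sum_{u<t}\Delta_u(\lambda_u)$. Because $F_t^+(\lambda_t)\ge F_{t+1}(\lambda_{t+1})$,

$$\begin{aligned}\mathrm E\,\Delta_t(\lambda_t)^2&=\mathrm E(1-F_t^+(\lambda_t))^2-\mathrm E(1-F_t(\lambda_t))^2\\&\le\mathrm E(1-F_{t+1}(\lambda_{t+1}))^2-\mathrm E(1-F_t(\lambda_t))^2 .\end{aligned}$$

Summing gives $\mathrm E(X_H^\lambda)^2\le1$.

Fix the index of a phase and the draws of earlier phases. Then $c_0\le\dots\le c_L$ are stopping times independent of the current draw $U$. We set them all to $H$ if the phase does not occur. By Doob's $L^2$ inequality, the squared oscillations of $X^\lambda$ on the intervals $[c_{i-1},c_i]$ have expected sum at most 16. So its expected oscillation on $[c_{U-1},c_U]$ is at most $4/\sqrt L$.

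Outside transfers, $p=g$. On a transfer, $\sum_t(\Delta_t(p_t)-\Delta_t(g_t))$ is a signed sum of at most $4m^3$ increments of the martingales $X^\lambda$. Bound each increment by the sum of the oscillations over all lanes, and sum over phases:

$$\mathrm E\sum_t\Delta_t(p_t)\le m\cdot4m^3\cdot m^2\cdot\frac4{\sqrt L}=\frac1n .$$

Hence $F_0(s_0)\ge\mathrm EZ_\ell-3/n$. So for every distribution on faithful trajectories, some policy has expected return at least $\mathrm EZ_\ell-3/n$. There are finitely many trajectories and deterministic policies, and the minimax theorem gives $\tilde\pi$. ∎

A *$j$-link* is a function of the form $Y_1$, $Y_{i'}-Y_i$ or $Z_\ell-Y_i$, with $i,i',\ell+1\le j$. It depends on $\pi$ and the first $j$ committees.

**Lemma 5.** *With probability at least $1-\delta$, the following holds for all $j\le K_0$, all sequences of $j$ codes, all $\pi\in\Pi$, and every resulting $j$-link $f$:*

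$$\mathrm Ef\ge\hat{\mathrm E}f-O\left(\sqrt{\frac{jB\,\hat{\mathrm E}f^2}{n}}+\frac{jB}{n}\right).$$

*Proof.* Fix the codes and the form of the link. Condition on the at most $jB\le n/2$ trajectories they index. Decoding in order fixes the committees, tests and windows. The other trajectories remain independent draws from $\mathrm P$.

We claim that $f(\omega)$ is determined within $1/n$ by the states of $\pi$ at $(nm)^{O(1)}$ times that depend only on $\omega$. Since ranks are monotone, faithfulness is determined at the endpoints of the intervals on which each envelope is constant. The values $v(w)$ are determined at the endpoints of windows.

It remains to treat $R^{\rm in}$, which vanishes if $\mu=0$. Otherwise apply (A) to the distribution on steps proportional to $\mu_t$, with $\gamma=1/(nm^3)$. Take as the family the sets of steps at which two policies use different edges. By (1), it has at most $(2Nm+1)^{2D}$ traces on $N$ steps. We obtain $(nm)^{O(1)}$ steps such that two policies agreeing on them differ on $\mu$-mass at most $1/n$. This proves the claim.

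By (1), the functions $(2-f)/4\in[0,1]$, as $\pi$ varies, have the cover required by (B) with $\mathcal N=(nm)^{O(D)}$. Apply (B) to the remaining trajectories with failure probability $\delta e^{-2jB}$. Their mean of $f$ is within $O(jB/n)$ of $\hat{\mathrm E}f$, and their mean of $f^2$ is at most $2\hat{\mathrm E}f^2$. A union bound over $j$, the $e^{jB}$ code sequences and the at most $3j^2$ forms finishes the proof. ∎

Applying Lemma 5 to $Z_\ell$ in one piece would charge the full variance to all $\ell+1$ committees. Chaining along the dyadic levels avoids this.

**Theorem 1.** *Let $G$ be patient, let $\Pi$ have occupancy dimension $D$, and put*

$$\epsilon_n=C\log^3(nm)\sqrt{\frac{D+\log(1/\delta)}{n}}$$

*for a sufficiently large absolute constant $C$. In the setting of Section 2, for any $H$ and $\mathrm P$, with probability at least $1-\delta$, Algorithm 1 satisfies*

$$V_{\tilde\pi}\ge\hat V_\pi-\epsilon_n$$

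*simultaneously for every choice of $\pi\in\Pi$ in its first step. If $\pi$ maximizes $\hat V_\pi$, then $V_{\tilde\pi}\ge\max_{\sigma\in\Pi}V_\sigma-2\epsilon_n$ with probability at least $1-2\delta$.*

*Proof.* All training trajectories are $K_0$-faithful. There are $K/2$ levels in $[K/2,K)$, so Lemma 3 gives

$$\hat{\mathrm E}Z_\ell\ge\hat{\mathrm E}Y_K-2\kappa/K .$$

Either $\hat{\mathrm E}Y_K\ge\hat V_\pi+2\kappa/K$, or $K=K_0$ and $\hat{\mathrm E}Y_K\ge\hat V_\pi$. In both cases,

$$\hat{\mathrm E}Z_\ell\ge\hat V_\pi-2\kappa/K_0. \tag{2}$$

For each power of two $j\le K/2$, we have $\hat{\mathrm E}Y_j\le\hat V_\pi+2\kappa/j$. This follows from the choice of $K$ when $j\ge2$, and from Lemma 3 when $j=1$. With (2), it gives $\hat{\mathrm E}(Y_j-Z_\ell)\le4\kappa/j$. Now write

$$Z_\ell=Y_1+(Y_2-Y_1)+(Y_4-Y_2)+\dots+(Z_\ell-Y_{K/2}).$$

The first term is a 1-link bounded by 2. The difference that subtracts $Y_j$ is a $2j$-link. By Lemma 3, on the training sample its absolute value is at most $Y_j-Z_\ell\le1$. So its empirical second moment is at most $4\kappa/j$. Lemma 5 charges it $O(\sqrt{\kappa B/n}+jB/n)$. Summing and using (2),

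$$\mathrm EZ_\ell\ge\hat V_\pi-O\left(\frac\kappa{K_0}+\log K_0\sqrt{\frac{\kappa B}n}+\frac{K_0B}n\right)\ge\hat V_\pi-O\left(\log n\sqrt{\frac{\kappa B}n}\right).$$

Lemma 4 gives $V_{\tilde\pi}\ge\mathrm EZ_\ell-3/n$, which proves the first claim. The second follows from Hoeffding's inequality for one fixed best policy in $\Pi$. ∎

We turn to lower bounds. They hold for all learners, including those that output randomized policies outside $\Pi$.

**Theorem 2.** *Let $\epsilon$ and $\delta$ be smaller than a suitable absolute constant.*

1. *For every $G$ and every $\Pi$ with occupancy dimension $D$, one can choose rewards and append coordinates to the observations, ignored by $\Pi$, so that $\Omega((D+\log(1/\delta))/\epsilon^2)$ trajectories are necessary.*
2. *If $G$ is not patient and $H\ge100m^6$, there are rewards and a class with $D=1$ for which $\Omega(\log H/\epsilon^2)$ trajectories are necessary.*

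*Proof.* (1) Let $(\omega_i,t_i,u_i)$, $i\le D$, be shattered triples. Given a labeled point $(i,y)$ with $y\in\{0,1\}$, run trajectory $\omega_i$. Append $i$ to its first observation and $y$ to observation $t_i+1$. At step $t_i+1$, edges leaving $u_i$ pay $y$ and all others pay $1-y$. No other step pays anything.

A policy's return is its accuracy in predicting $y$ from $i$, and $\Pi$ realizes all $2^D$ predictors. Rounding a randomized predictor at most doubles its excess error. The claim follows from the $\Omega((D+\log(1/\delta))/\epsilon^2)$ lower bound for agnostic classification on $D$ shattered points [Anthony and Bartlett, 1999, Chapter 5].

(2) Some state $x$ lies on no cycle but is reachable from a cycle $\mathcal C$. A walk of length at most $2m$ leads from $\mathcal C$ through $x$ to a cycle $\mathcal C'$, which must be disjoint from $\mathcal C$. Let $p,p'$ be the lengths of the cycles, and let $N=\lfloor H/(4m^3)\rfloor\ge\sqrt H$.

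All $N$ policies go to $\mathcal C$ by the same shortest walk and circle it. Policy $i$ takes the connecting walk $3mpp'i$ steps after its first chance to do so, and then circles $\mathcal C'$. At any time, the policies that have not left share one state, those that have arrived share another, and at most one is in transit. So the indices occupying a given state form a prefix, a suffix or a singleton. No two such sets cut the indices into four nonempty parts, so $D=1$.

Let the observations be independent bits, and let the edges leaving $x$ pay the current bit. A walk visits $x$ at most once, so its return is at most 1. Let $t_i$ be the time at which policy $i$ is at $x$. Under $\mathrm P_i$, the bit $o_{t_i+1}$ has mean $1/2+4\epsilon$ and all other bits are fair.

The value of any policy under $\mathrm P_i$ is at most $1/2+4\epsilon q_i$, where $q_i$ is its probability of being at $x$ at time $t_i$. This probability is the same as under fair bits, so $\sum_iq_i\le1$. A successful output has $q_i\ge3/4$, and therefore identifies $i$. Each $\mathrm P_i$ has relative entropy at most $64\epsilon^2$ from fair bits. By Fano's inequality, the success probability for uniform $i$ is at most $(64n\epsilon^2+\log2)/\log N$. ∎

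On any graph, (1) and (B) show that maximizing $\hat V_\pi$ has error $O(\sqrt{(D\log(nHm)+\log(1/\delta))/n})$. This completes the classification.

**Corollary.** *Fix $G$, $D$, and sufficiently small $\epsilon,\delta$. As $H$ grows, the worst-case sample complexity over rewards, processes and classes of occupancy dimension at most $D$ is $\Theta(1)$ if $G$ is patient and $\Theta(\log H)$ otherwise.*

The same Fano argument explains two features of Theorem 1.

- *Leaving the class is necessary.* In ordinary stopping, let halting pay the current bit. Choosing a near-best fixed time identifies the biased bit, which takes $\Omega(\log H/\epsilon^2)$ trajectories although $D=1$.
- *Some logarithmic dependence on $m$ is necessary.* Let the first move choose one of $m-1$ absorbing states, each of which then pays its own bit once. This graph is patient and $D=1$, yet $\Omega(\log m/\epsilon^2)$ trajectories are needed for large $m$.

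## 5 Example Domains

We report no experiments. In the examples below, returns are scaled to $[0,1]$.

**Ticket purchase and multiple exercise.** A buyer of $k$ tickets, or the holder of $k$ exercise rights, moves along a path of $k+1$ states with loops. This graph is patient. Consider the rules that exercise whenever a given statistic of the history exceeds $\theta$. Each triple $(\omega,t,s)$ defines an interval of values of $\theta$, so $2^D\le2D+1$ and $D\le2$. Thus $\tilde O(1/\epsilon^2)$ trajectories suffice, with polylogarithmic dependence on $k$ and none on $H$.

For any class of two-action rules with VC-dimension $d$ on pairs of a history and a state, Sauer's lemma gives $2^D\le(DHm+1)^d$. So $D=O(d\log(dHm))$, and Theorem 1 also recovers the bound of Goel et al. [2017] up to logarithms in the other parameters.

**Revenue management and asset replacement.** With resource capacities $b_1,\dots,b_q$, the state is the vector of remaining capacities. A product that was not requested pays zero, and rejecting a request is a loop. The graph is patient and $\log m=\sum_i\log(1+b_i)$, so the bound is polynomial in the number of resources. A machine whose capped age resets on replacement gives a strongly connected graph, which is patient although most states have no loop.

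**Tutoring with a posttest.** Suppose halting leads to one test step, whose outcome is the reward. The test state is reachable from a loop and lies on no cycle. So this graph is not patient, and one step of delay restores the factor $\log H$ in the worst case.

## 6 Discussion and Conclusion

For control on a fixed graph, the horizon is statistically costly exactly when the agent can arrive arbitrarily late at a state to which it can never return. Otherwise the occupancy dimension determines the worst-case sample complexity of every policy class up to logarithms, however many irreversible moves are made.

The result has limits. The committees and the final policy come from minimax arguments, and we have no efficient way to compute them. The logarithmic factors are not optimized. The learner needs full trajectories, and the available edges may not depend on the observations. Observation-dependent edges can force the agent through a single transient step, so extending the classification to them will need a further condition.

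## References

- M. Anthony and P. Bartlett. *Neural Network Learning: Theoretical Foundations*. Cambridge University Press, 1999.
- D. Brown, J. Smith and P. Sun. Information relaxations and duality in stochastic dynamic programs. *Operations Research*, 2010.
- M. Charikar, P. Ramakrishnan and K. Wang. Approximately dominating sets in elections. Preprint, 2025.
- P. Fishburn. Probabilistic social choice based on simple voting comparisons. *Review of Economic Studies*, 1984.
- K. Goel, C. Dann and E. Brunskill. Sample efficient policy search for optimal stopping domains. *IJCAI*, 2017.
- S. Goel, J. Pei and J. Wang. Learning when to stop: Selective imitation learning under arbitrary dynamics shift. arXiv:2605.09183, 2026.
- Z. Jia, G. Li, A. Rakhlin, A. Sekhari and N. Srebro. When is agnostic reinforcement learning statistically tractable? *NeurIPS*, 2023.
- N. Jiang and A. Agarwal. Open problem: The dependence of sample complexity lower bounds on planning horizon. *COLT*, 2018.
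- B. Jin, T. Kesselheim, W. Ma and S. Singla. Sample complexity of posted pricing for a single item. arXiv:2406.00819, 2024.
- M. Kearns, Y. Mansour and A. Ng. Approximate planning in large POMDPs via reusable trajectories. *NIPS*, 1999.
- A. Maurer and M. Pontil. Empirical Bernstein bounds and sample variance penalization. *COLT*, 2009.
- S. Moran and A. Yehudayoff. Sample compression schemes for VC classes. *Journal of the ACM*, 2016.
- L. C. G. Rogers. Monte Carlo valuation of American options. *Mathematical Finance*, 2002.
- S. Sinclair et al. Hindsight learning for MDPs with exogenous inputs. *ICML*, 2023.
- D. Sleator and R. Tarjan. A data structure for dynamic trees. *Journal of Computer and System Sciences*, 1983.
- V. Vapnik and A. Chervonenkis. On the uniform convergence of relative frequencies of events to their probabilities. *Theory of Probability and Its Applications*, 1971.
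- Y. Xie, W. Ma and L. Xin. VC theory for inventory policies. Preprint, 2024.
- Z. Zhang, X. Ji and S. Du. Horizon-free reinforcement learning in polynomial time: The power of stationary policies. *COLT*, 2022.
- R. Zhou, Z. Zhang, M. Fazel and S. Du. Asymptotically optimal regret for reinforcement learning without horizon dependence. arXiv:2607.19854, 2026.
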